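# Cut Bounds on the Price of Security in DC Networks with Tunable Reactances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preventive security-constrained economic dispatch gives up part of the savings that transmission provides. We bound this part in DC networks of arbitrary topology, assuming that every bus can cover its own demand and that the operator may raise line reactances at dispatch time within a fixed positive budget. Let $\beta$ be the largest fraction of a cut's capacity that one contingency removes. A controller that could reroute flows at will after the outage would lose the fraction $\beta$ of the savings in the worst case. We prove that preventive dispatch, with no action after the outage, loses $O(\beta)$ for $N-k$ security with equal line limits, $O(\beta\sqrt{\log n})$ for $N-1$ security with arbitrary limits, and $O(\beta\log n)$ for arbitrary contingency lists. Here $n$ is the number of buses, and no contingency may island the network. For a fixed budget, all three orders are optimal. Without tuning, the loss can approach $1/2$ for arbitrarily small $\beta$.

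## I. Introduction

A dispatch is secure if no line is overloaded after any outage on a given list. Preventive security-constrained economic dispatch (SCED) meets this requirement by leaving headroom on the lines [1]. Corrective dispatch relies instead on actions taken after the outage [2]. It is cheaper, but it needs fast and reliable control. How much this control is worth depends on how expensive the preventive approach must be.

Hajiesmaili, Cai and Mallada [3] introduced the *price of security*, the ratio of the optimal cost of SCED to that of ordinary economic dispatch (ED), and computed its worst case for two buses and two lines. They suggested that in general networks it is governed by a maximum flow between cheap and expensive regions. They also asked for a comparison with corrective approaches. The difficulty in both questions is that the power of a failed line follows Kirchhoff's laws and need not go where there is spare capacity. Headroom is therefore usually computed network by network [4].

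Adjustable series reactors let the operator influence where this power goes. Their placement has been studied numerically [5], and maximizing throughput with them is NP-hard [6]. Ba and Savla [7] relate robustness against injection disturbances under susceptance control to minimum cuts. Our question is different, because one setting of the reactances must work for every line outage on the list. We know of no earlier guarantee of this kind for general networks.

In this paper, we show that such a setting brings the worst-case loss of preventive dispatch close to that of ideal corrective rerouting. We assume DC power flow, non-islanding contingencies, and enough local generation at each bus. For a fixed reactance budget, the two losses differ by at most a constant factor for $N-k$ security with equal limits, for every $k$. The factor is $O(\sqrt{\log n})$ for $N-1$ security with arbitrary limits and $O(\log n)$ for arbitrary lists. Finally, we construct networks on which both logarithmic factors are necessary.

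Our main technical result is a maximal inequality for shift factors (Lemma 5), which gives the $N-1$ bound. We build on a graph invariant studied by Cinkir [8], which Richman, Shokrieh and Wu [9] expressed through spanning forests. The upper bound for arbitrary lists comes from the localization theorem for electrical flows [10], [11]. That theorem was recently used to show that a single choice of resistances gives an optimal oblivious routing [12]. Applied directly, it gives a factor $\log n$ in the other two cases as well, and our bounds improve on this.

## II. System Model

### A. Power Network

The network is a connected multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ buses and $m$ arbitrarily oriented lines. Line $e$ has limit $\bar f_e>0$, reactance $x_e>0$ and susceptance $b_e=1/x_e$. For $e=(u,v)$, put $\chi_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_e\phi=\phi(u)-\phi(v)$. The Laplacian is $L=\sum_e b_e\chi_e\chi_e^{\mathsf T}$. A balanced injection $\mathbf p$ produces the DC flow $f_e=b_e\nabla_eL^+\mathbf p$.

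For buses $s,t$, the potential, shift factor and effective reactance of a unit transfer are
$$\phi_{st}=L^+(\mathbf 1_s-\mathbf 1_t),\qquad H_{e,st}=b_e\nabla_e\phi_{st},\qquad R_{st}=\phi_{st}(s)-\phi_{st}(t).$$
We use standard facts on electrical networks [13]. In particular, $R$ is a metric, and reciprocity and the maximum principle give
$$|\phi_{st}(u)-\phi_{st}(v)|=|\phi_{uv}(s)-\phi_{uv}(t)|\le R_{uv}.\tag{1}$$

Let $\partial S$ be the set of lines with exactly one end in $S$, and let $\bar f(A)=\sum_{e\in A}\bar f_e$. Let $\lambda_{st}$ be the least capacity of a cut separating $s$ from $t$, and let $\lambda_{\min}=\min_{s\ne t}\lambda_{st}$. For a line $g=(s,t)$ we also write $\phi_g$, $H_{eg}$, $R_g$ and $\lambda_g$. Logarithms are to base 2.

### B. Contingencies

A *contingency list* $\mathcal F$ is a family of subsets of $\mathcal E$ that contains $\emptyset$ and some nonempty set. We assume that no member disconnects $\mathcal G$. The $N-k$ list consists of all sets of at most $k$ lines. An injection is *secure* if its DC flow in $\mathcal G-F$ respects the limits for every $F\in\mathcal F$.

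**Definition 1.** The *cut exposure* of the list is
$$\beta:=\max_{F\in\mathcal F}\ \max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\bar f(F\cap\partial S)}{\bar f(\partial S)}.$$

For the $N-1$ list, $\beta=\max_g\bar f_g/\lambda_g$. For the $N-k$ list with unit limits, $\beta=k/\lambda_{\min}$.

### C. Dispatch with Tunable Reactances

An instance $\omega$ consists of initial reactances $\mathbf x^0$, costs $\boldsymbol\alpha>0$, demands $\mathbf d\ge0$ and generation capacities $\bar{\mathbf q}$. **We assume throughout that $\bar{\mathbf q}\ge\mathbf d$.** Purely local supply is then secure, and it costs $c_{\sf loc}=\boldsymbol\alpha^{\mathsf T}\mathbf d$.

ED minimizes $\boldsymbol\alpha^{\mathsf T}\mathbf q$ over all $\mathbf 0\le\mathbf q\le\bar{\mathbf q}$ such that $\mathbf q-\mathbf d$ is balanced and its DC flow under $\mathbf x^0$ respects the limits. Its value is $c^\star_{\sf ed}$.

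Put $\|\mathbf z\|_{\mathbf x}^2=\sum_ex_ez_e^2$ and $W(\mathbf x)=\|\bar{\mathbf f}\|_{\mathbf x}^2$. In per-unit terms, $W$ is the reactive power that the lines absorb at full load. For a budget $\eta\ge0$, the admissible settings are
$$X_\eta=\{\mathbf x\ge\mathbf x^0:\ W(\mathbf x)\le(1+\eta)W(\mathbf x^0)\}.$$
SCED minimizes the same cost over $\mathbf 0\le\mathbf q\le\bar{\mathbf q}$ and $\mathbf x\in X_\eta$, subject to $\mathbf q-\mathbf d$ being balanced and secure under $\mathbf x$. Its value is $c^\star_{\sf sc}$. The setting may depend on the instance, but nothing is adjusted after an outage. With $\eta=0$ and the $N-1$ list, this is the problem of [3].

### D. Price of Security

**Definition 2.** For an instance with $c^\star_{\sf ed}<c_{\sf loc}$, the share of the savings lost to security is
$$\mathsf{Loss}_\eta(\omega):=\frac{c^\star_{\sf sc}-c^\star_{\sf ed}}{c_{\sf loc}-c^\star_{\sf ed}}.$$
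For fixed $(\mathcal G,\bar{\mathbf f},\mathcal F)$, let $\mathsf{Loss}_\eta$ be its supremum over all such instances.

A bound $\mathsf{Loss}_\eta\le\varepsilon$ bounds the price of security:
$$\mathsf{PoS}(\omega):=\frac{c^\star_{\sf sc}}{c^\star_{\sf ed}}\le1+\varepsilon\Big(\frac{\alpha_{\max}}{\alpha_{\min}}-1\Big).\tag{2}$$
The two-bus formula of [3] is (2) with equality and $\varepsilon=1-f^{\sf sc}/f^{\sf ed}$, where $f^{\sf sc}$ and $f^{\sf ed}$ are the largest transfers with and without security.

## III. Analysis of General Topologies

We first identify a corrective benchmark and then compare preventive dispatch with it. The proofs are in the Appendix.

### A. A Corrective Benchmark

Under *ideal rerouting*, the injections stay fixed, but in each $\mathcal G-F$ they may be carried by any network flow within the limits. This is at least as powerful as any corrective switching or flow control. It does not include generator redispatch.

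**Lemma 1.** *The worst-case loss under ideal rerouting equals $\beta$. Hence $\mathsf{Loss}_\eta\ge\beta$ for every $\eta$.*

### B. Impact of Reactances

Define the *margin* of line $e$ by
$$M_e(\mathbf x):=\max_{F\in\mathcal F}\sum_{g\in F}\bar f_g|H_{eg}|.$$

**Lemma 2.** *If the DC flow of $\mathbf p$ satisfies $|f_e|+M_e\le\bar f_e$ for all $e$, then $\mathbf p$ is secure.*

Lemma 2 involves only the intact network, even for multiple outages. It combines the classical modeling of outages by injections with the idea, used in communication networks [14], of reserving room for virtual demands across failed links.

Call $\delta>0$ a *margin bound* if
$$\|\mathbf M(\mathbf x)\|_{\mathbf x}\le\delta\sqrt{W(\mathbf x)}\quad\text{for all }\mathbf x>0.\tag{3}$$
This controls the margins only on average. The next lemma turns it into a guarantee for every line.

**Lemma 3.** *Let $\delta$ be a margin bound.*

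*(i) Let $\eta>0$ and $\varepsilon=\delta\sqrt{1+1/\eta}<1$. If the DC flow of $\mathbf p$ under $\mathbf x^0$ respects the limits, then $(1-\varepsilon)\mathbf p$ is secure under some $\mathbf x\in X_\eta$.*

*(ii) Let $\delta<\varepsilon<1$. If some network flow carries $\mathbf p$ within the limits, then $(1-\varepsilon)\mathbf p$ is secure under some $\mathbf x\ge\mathbf x^0$.*

### C. Impact of Line Limits and Contingencies

It remains to find margin bounds. The first depends only on how much capacity can fail at once.

**Lemma 4.** *If $D=\max_{F\in\mathcal F}\bar f(F)$, then $4D/\lambda_{\min}$ is a margin bound.*

Lemma 4 is weak when the limits vary widely, since it compares the largest outage with the smallest cut anywhere in the network. The next lemma compares each transfer with its own minimum cut.

**Lemma 5 (Maximal inequality).** *Let $\Gamma_e=\max_{s\ne t}\lambda_{st}|H_{e,st}|$. There is an absolute constant $C_1$ such that, for every network and all reactances,*
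$$\sum_ex_e\Gamma_e^2\le C_1^2\log n\sum_ex_e\bar f_e^2.$$
*In particular, $C_1\beta\sqrt{\log n}$ is a margin bound for the $N-1$ list.*

For one fixed pair $s,t$, the inequality with constant 1 is Thomson's principle. Lemma 5 lets every line choose its own worst pair, at a logarithmic cost in energy.

**Lemma 6.** *There is an absolute constant $C_2$ such that $C_2\beta\log n$ is a margin bound for every list.*

### D. Worst-Case Loss

Scaling the optimal ED injection by $1-\varepsilon$ gives a convex combination of the ED dispatch and local supply. This dispatch respects the generation capacities and loses the share $\varepsilon$ of the savings. Since $\mathsf{Loss}_\eta\le1$ always holds, Lemmas 1 and 3–6 give our main result.

**Theorem 1.** *Consider any DC network, any non-islanding contingency list, and instances with $\bar{\mathbf q}\ge\mathbf d$. For every budget $\eta>0$,*
$$\beta\le\mathsf{Loss}_\eta\le K\sqrt{1+1/\eta}\;\beta,$$
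*where*

*(a) $K=4$ for the $N-k$ list with equal line limits, for every $k$;*

*(b) $K=C_1\sqrt{\log n}$ for the $N-1$ list with arbitrary limits;*

*(c) $K=C_2\log n$ for an arbitrary list with arbitrary limits.*

For example, with unit limits and $\eta=1$, the price of $N-k$ security satisfies
$$\mathsf{PoS}(\omega)\le1+\frac{4\sqrt2\,k}{\lambda_{\min}}\Big(\frac{\alpha_{\max}}{\alpha_{\min}}-1\Big),$$
whatever the size of the network and its initial reactances.

Lemma 3(ii) also gives a precise form to the maximum-flow suggestion of [3]. With unrestricted reactances, the supremum of the secure transfers between two regions lies between $1-K\beta$ and $1$ times the ordinary maximum flow.

Lemma 3 uses a fixed-point argument. A convex program attains a weaker bound, which also vanishes as $K\beta\to0$.

**Proposition 1.** *In case (a), or in case (b) with $k=1$, suppose that $\varepsilon=\sqrt{K\beta(1+1/\eta)}<1$. Let $\mathbf p$ be an optimal ED injection. The function*
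$$\Phi(\mathbf x)=(1-\varepsilon)\,\mathbf p^{\mathsf T}L^+\mathbf p+\frac k\varepsilon\sum_g\bar f_g^2R_g-W(\mathbf x)$$
*is concave and attains its maximum on $\mathbf x\ge\mathbf x^0$. Every maximizer lies in $X_\eta$ and makes $(1-\varepsilon)\mathbf p$ secure.*

## IV. Worst-Case Networks

### A. Impact of Removing the Tuning

Let all limits and reactances be 1, and take the $N-1$ list. Join $s$ to $t$ by two lines, and also by a path of $J\ge2$ links with $\Lambda\ge2$ parallel lines each. Then $\beta=1/(\Lambda+2)$. ED can transfer $2+\Lambda/J$ from $s$ to $t$, while a secure transfer is at most $1+\Lambda/J$. With cheap generation at $s$ and expensive generation and demand at $t$, we get
$$\mathsf{Loss}_0\ge\frac1{2+\Lambda/J}\longrightarrow\frac12\quad(J\to\infty).$$
On the same networks, Theorem 1 gives $\mathsf{Loss}_1\le4\sqrt2/(\Lambda+2)$.

### B. Impact of Network Size

**Theorem 2.** *Let $h\ge1$ and $\Lambda\ge2$ be integers.*

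*(a) For each $\eta\ge0$, if $\Lambda\ge\sqrt h$, there is a network with $n\le2\cdot4^h$ whose $N-1$ list has $\beta\le1/\Lambda$ and*
$$\mathsf{Loss}_\eta\ge\frac{\sqrt h}{20\Lambda\sqrt{1+\eta}}.$$

*(b) There is a network with $n\le4^h$ and equal limits, and a list with $\beta=1/\Lambda$, such that for every $\eta$,*
$$\mathsf{Loss}_\eta\ge1-(1-\beta/8)^h.$$

For fixed $\eta$ and $\Lambda\ge h$, these bounds are $\Omega(\beta\sqrt{\log n})$ and $\Omega(\beta\log n)$. Thus the dependence on $n$ in Theorem 1 is optimal. Both constructions use diamond graphs, which also give the $\sqrt{\log n}$ lower bound for Euclidean embeddings of planar metrics [15].

## V. Conclusions and Future Directions

With local supply and tunable reactances, cut exposure determines the worst-case loss of preventive DC dispatch up to factors whose growth in $n$ we have identified. Within those factors, a setting chosen before the outage does as well as ideal rerouting after it.

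The upper bounds are informative only for well-connected networks, where $K\beta$ is small, and our constant $C_1$ is large. We leave open whether $\sqrt{\log n}$ remains necessary with an unlimited budget, and whether the bound of Theorem 1 can be attained in polynomial time. Other directions are devices on only some of the lines, and a comparison with corrective generator redispatch.

## Appendix

### A. Proof of Lemma 1

An ED injection satisfies $|p(S)|\le\bar f(\partial S)$. Hence $(1-\beta)|p(S)|\le\bar f(\partial S\setminus F)$ for all $S$ and $F$. By the max-flow min-cut theorem, $(1-\beta)\mathbf p$ can be routed in every $\mathcal G-F$. So the loss under ideal rerouting is at most $\beta$.

Conversely, let $F,S$ attain $\beta$. Take $x^0_e=1/\bar f_e$ and $\mathbf p=L\mathbf 1_S$. Its DC flow saturates $\partial S$ and vanishes elsewhere. Put $d_v=\max\{-p_v,0\}$ and $\bar q_v=|p_v|$, with cost 1 in $S$ and 2 outside. The saving of any dispatch relative to $c_{\sf loc}$ equals the net export of $S$. ED exports $\bar f(\partial S)$, while at most $(1-\beta)\bar f(\partial S)$ can be exported in $\mathcal G-F$. ∎

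### B. Proof of Lemma 2

Fix $F\in\mathcal F$. For $\mathbf y\in\prod_{g\in F}[-\bar f_g,\bar f_g]$, the DC flow of $\mathbf p+\sum_{g\in F}y_g\chi_g$ in the intact network is
$$\tilde f_e(\mathbf y)=f_e+\sum_{g\in F}H_{eg}y_g.$$
By hypothesis it respects all limits. So $\mathbf y\mapsto(\tilde f_g(\mathbf y))_{g\in F}$ maps the box into itself and has a fixed point. At that point each line of $F$ carries exactly the transfer added across it. The restriction of $\tilde{\mathbf f}$ to $\mathcal E\setminus F$ therefore carries $\mathbf p$. It is induced by phase angles, so it is the DC flow in $\mathcal G-F$. ∎

### C. Proof of Lemma 3

Let $\mathbf f(\mathbf x)$ be the DC flow of $(1-\varepsilon)\mathbf p$, and let $U$ be large. Map each $x_e$ to the projection of $x_e+|f_e(\mathbf x)|+M_e(\mathbf x)-\bar f_e$ onto $[x^0_e,U]$. By Brouwer's theorem this map has a fixed point $\mathbf x$, at which
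$$x_e>x_e^0\ \Rightarrow\ |f_e|+M_e\ge\bar f_e,\qquad x_e<U\ \Rightarrow\ |f_e|+M_e\le\bar f_e.$$
It suffices to bound $W=W(\mathbf x)$ independently of $U$. For large $U$ we then have $x_e<U$ for all $e$, and Lemma 2 applies.

Put $\boldsymbol\Delta=\mathbf x-\mathbf x^0$ and $W_0=W(\mathbf x^0)$. The first implication and (3) give
$$\sqrt{W-W_0}=\|\bar{\mathbf f}\|_{\boldsymbol\Delta}\le\|\mathbf f\|_{\boldsymbol\Delta}+\delta\sqrt W.\tag{4}$$

(i) Let $\mathbf f^0=\mathbf f(\mathbf x^0)$. The difference $\mathbf f-\mathbf f^0$ is a circulation, while $(x_ef_e)$ and $(x^0_ef^0_e)$ are gradients. Hence $\sum_e(x_ef_e-x^0_ef^0_e)(f_e-f^0_e)=0$, that is,
$$\sum_e\Delta_ef_e(f_e-f^0_e)=-\|\mathbf f-\mathbf f^0\|^2_{\mathbf x^0}\le0.$$
By Cauchy–Schwarz, $\|\mathbf f\|_{\boldsymbol\Delta}\le\|\mathbf f^0\|_{\boldsymbol\Delta}\le(1-\varepsilon)\sqrt{W-W_0}$. So (4) gives $\varepsilon^2(W-W_0)\le\delta^2W$, which is $W\le(1+\eta)W_0$.

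(ii) Thomson's principle gives $\|\mathbf f\|_{\boldsymbol\Delta}\le\|\mathbf f\|_{\mathbf x}\le(1-\varepsilon)\sqrt W$. So (4) gives $W-W_0\le(1-\varepsilon+\delta)^2W$, which bounds $W$. ∎

### D. Proof of Lemma 4

The next inequality follows from the two-forest identity in [9, eq. (5.12)]; see also [8]. We include the short argument.

**Lemma 7.** *Let $y_{uv}\ge0$ be weights on unordered pairs of buses such that every cut has weight at least 1. Then $\sum_eb_eR_e^2\le4\sum y_{uv}R_{uv}$.*

*Proof.* Weight each spanning forest by the product of its susceptances, divided by the sum of these products over spanning trees. Let $Y$ be the total weight of the two-component forests. Those separating $u$ from $v$ have weight $R_{uv}$, so $Y\le\sum y_{uv}R_{uv}$.

Let $G$ be the Green function grounded at a bus $o$. By the matrix-tree theorem, the two-component forests whose component avoiding $o$ contains the bus $v$ have weight $G_{vv}$. Those in which it contains the line $e=(u,v)$ have weight $b_e(G_{uu}G_{vv}-G_{uv}^2)$. A tree has one more vertex than edges, so
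$$Y=\sum_vG_{vv}-\sum_{e=(u,v)}b_e(G_{uu}G_{vv}-G_{uv}^2).$$
Put $a_e=G_{uu}-G_{uv}$ and $a'_e=G_{vv}-G_{uv}$, so that $a_e+a_e'=R_e$. Since $(LG)_{vv}=1$ for $v\ne o$, the first sum equals $\sum_eb_e(G_{uu}a_e+G_{vv}a'_e)$. Therefore
$$Y=\sum_eb_e(a_e^2-a_ea'_e+a_e'^2)\ge\tfrac14\sum_eb_eR_e^2.\qquad∎$$

Take the weights given by $\bar{\mathbf f}/\lambda_{\min}$, and let $Q=\sum_eb_eR_e^2$. Then
$$Q\le\frac4{\lambda_{\min}}\sum_e\bar f_eR_e\le\frac4{\lambda_{\min}}\sqrt{WQ}.$$
By (1), $M_e\le Db_eR_e$. Hence $\|\mathbf M\|_{\mathbf x}\le D\sqrt Q\le4D\sqrt W/\lambda_{\min}$. ∎

### E. Proof of Lemma 5

We first treat transfers within one set of buses. For a set $J$ of pairs of buses, write $R(J)=\sum_{st\in J}R_{st}$.

**Lemma 8.** *Let $J$ be a tree on $T\subseteq\mathcal V$, whose edges need not be lines. Put $w_T(e)=\max_{s,t\in T}|\nabla_e\phi_{st}|$. Then $\sum_eb_ew_T(e)^2\le1100\,R(J)$.*

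*Proof.* An *excursion* starts at some $X_0=o\in T$ and crosses a line $e_1$, chosen with weight $b_{e_1}$. It then follows the random walk with conductances $b$, along lines $e_2,e_3,\dots$, until the first time $\tau\ge1$ with $X_\tau\in T$. Let $\mathbb N$ denote integration against this finite measure, summed over $o$, and put $\rho=R_{oX_\tau}$.

Split an excursion at a traversal of $e$ and reverse its first part. By reversibility, the $\mathbb N$-integral of the number of traversals of $e$ in each direction is $b_e$. Thus
$$2\sum_eb_ew_T(e)^2=\mathbb N\Big[\sum_{i\le\tau}w_T(e_i)^2\Big].\tag{5}$$
The weight of the excursions from $s$ to $t\ne s$ is the susceptance of $st$ in the Kron reduction onto $T$. This reduction preserves $R$. Applying Lemma 7 to it, with $y$ the indicator of $J$, gives
$$\mathbb N[\rho^2]\le8R(J).\tag{6}$$

Fix $o$. For $j\in\mathbb Z$, let $\mathcal H_j$ be the Hilbert space of functions that vanish on $\{v:R_{ov}\le2^j\}$, with $\|\psi\|^2=\sum_eb_e(\nabla_e\psi)^2$. Let $k_j(v)\in\mathcal H_j$ represent evaluation at $v$. Since these functions vanish at $o$,
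$$\|k_j(v)\|^2\le R_{ov}\,\mathbf 1\{R_{ov}>2^j\}.$$
For $i\ge1$, let $Y_j(i)$ be the conditional expectation of $2^{j/2}k_j(X_\tau)$ given the first $i$ steps. This is a martingale. Set $Y_j(0)=0$ and $S_j^2=\sum_{i\ge1}\|Y_j(i)-Y_j(i-1)\|^2$.

Given $s,t\in T$, put $\psi=\phi_{st}-\phi_{st}(o)$ and decompose it as
$$\psi=\sum_j\psi_j,\qquad\psi_j=\operatorname{sign}(\psi)\min\{(|\psi|-2^j)^+,2^j\}.$$
By (1), $\psi_j\in\mathcal H_j$. Also $\psi_j$ is a nondecreasing 1-Lipschitz function of $\psi$, so
$$\|\psi_j\|^2\le\psi_j^{\mathsf T}L\psi=\psi_j(s)-\psi_j(t)\le2^{j+1}.$$
Since $\psi$ is harmonic outside $T$ and $\psi(o)=0$, we have $\psi(X_i)=\sum_j2^{-j/2}\langle\psi_j,Y_j(i)\rangle$ for $0\le i\le\tau$. The martingales do not depend on $s,t$. Therefore
$$w_T(e_i)\le\sqrt2\sum_j\|Y_j(i)-Y_j(i-1)\|.$$
By (5) and Minkowski's inequality,
$$\sum_eb_ew_T(e)^2\le\mathbb N\Big[\Big(\sum_jS_j\Big)^2\Big]\le2\sum_{j\le l}\mathbb N[S_jS_l].\tag{7}$$

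Burkholder's inequality [16] states that the square function of a Hilbert-valued martingale, including its initial term, has $L^p$ norm at most $\max\{p-1,1/(p-1)\}$ times that of its terminal value, for $1<p<\infty$. Apply it for each $o$ with $p=3$ and $p=3/2$, and sum over $o$. With
$$a_j=2^{j/2}\,\mathbb N\big[\rho^{3/2}\mathbf 1\{\rho>2^j\}\big],$$
we obtain
$$\|S_j\|_{L^3(\mathbb N)}\le2(2^ja_j)^{1/3},\qquad\|S_l\|_{L^{3/2}(\mathbb N)}\le2(2^{-l/2}a_l)^{2/3}.$$
The second bound uses $(2^l\rho)^{3/4}\le\rho^{3/2}$ for $\rho>2^l$. Hölder's inequality now gives $\mathbb N[S_jS_l]\le4\cdot2^{-(l-j)/3}a_j^{1/3}a_l^{2/3}$. Applying Hölder again for each value of $l-j$, we find that (7) is at most
$$\frac8{1-2^{-1/3}}\sum_ja_j\le\frac{8\,\mathbb N[\rho^2]}{(1-2^{-1/3})(1-2^{-1/2})}.$$
Now use (6). ∎

We turn to Lemma 5. Merge parallel lines by adding their susceptances and their limits. This leaves $\sum_ex_e\Gamma_e^2=\sum_eb_e\max_{s\ne t}(\lambda_{st}\nabla_e\phi_{st})^2$ unchanged. By Cauchy–Schwarz it does not increase $W$. So we may assume $m\le n^2$.

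Below, $\kappa,\rho,\ell$ range over integer powers of 2. Let $A(\kappa,\rho)$ be the set of buses $s$ that have a *partner* $t$ with $\lambda_{st}\ge\kappa$ and $R_{st}\ge\rho$.

**Step 1: Nets.** Fix $\ell$ and go through $\kappa$ in decreasing order. While some bus of $A(\kappa,\ell/\kappa)$ is at $R$-distance at least $\ell/\kappa$ from all buses selected so far, select it. Call it $s_i$, and record a partner $t_i$ and the level $\kappa_i=\kappa$. Let $N(\ell,\kappa)$ be the number of $i$ with $\kappa_i\ge\kappa$, and put
$$Z_\ell=\ell\sum_i\kappa_i=\frac\ell2\sum_\kappa\kappa N(\ell,\kappa).$$
The set $A(\kappa,\ell/\kappa)$ is covered by $N(\ell,\kappa)$ open $R$-balls of radius $\ell/\kappa$.

**Step 2: Forests.** For each $\kappa$, build a forest $J_\kappa$ on $\mathcal V$ in stages of increasing $\rho$. At stage $\rho$, keep joining two buses of $A(\kappa,\rho)$ that are at distance less than $4\rho$ and lie in different components.

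Since $A(\kappa,\rho)\subseteq A(\kappa,\rho/2)$, buses of $A(\kappa,\rho)$ at distance less than $2\rho$ are connected before this stage. By Step 1, at most $N(\kappa\rho,\kappa)$ components then meet $A(\kappa,\rho)$. Hence
$$R(J_\kappa)\le4\sum_\rho\rho N(\kappa\rho,\kappa).$$
A pair with $\kappa\le\lambda_{st}<2\kappa$ is connected in $J_\kappa$ by the end of the stage with $\rho\le R_{st}<2\rho$. Applying Lemma 8 to every tree of every $J_\kappa$ gives
$$\sum_ex_e\Gamma_e^2\le4400\sum_\kappa\kappa^2R(J_\kappa)\le35200\sum_\ell Z_\ell.\tag{8}$$

**Step 3: One scale.** Fix $\ell$ with $Z=Z_\ell>0$. Let $\xi_v=(L^+)^{1/2}\mathbf 1_v$. Then
$$\|\xi_u-\xi_v\|_2^2=R_{uv},\qquad\sum_{e=(u,v)}b_e(\xi_u-\xi_v)(\xi_u-\xi_v)^{\mathsf T}\preceq I.$$
Let $P_\kappa$ be the orthogonal projection onto the span of all $\xi_{s_i},\xi_{t_i}$ with $\kappa_i\ge\kappa$. Define a pseudometric by
$$\mu(u,v)^2=\sum_\kappa\ell\kappa\,\|P_\kappa(\xi_u-\xi_v)\|_2^2,$$
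and write $\mu_e$ for the distance between the ends of $e$. Since $P_\kappa$ has rank at most $2N(\ell,\kappa)$,
$$\sum_eb_e\mu_e^2\le4Z.\tag{9}$$
The selection rule gives $\mu(s_i,t_i)\ge\ell$, using the term $\kappa=\kappa_i$. It also gives $\mu(s_i,s_j)\ge\ell$ for $i\ne j$, using the term $\kappa=\min\{\kappa_i,\kappa_j\}$.

The functions $\zeta_i=(\ell/2-\mu(s_i,\cdot))^+$ therefore have disjoint supports. By the triangle inequality, $\sum_i|\nabla_e\zeta_i|\le\min\{\mu_e,\ell\}$. For $0<a<\ell/2$, the set $\{\zeta_i>a\}$ separates $s_i$ from $t_i$. Since $\kappa_i\le Z/\ell$, this cut has capacity at least $\kappa_i$ even under the truncated limits $\hat f_e=\min\{\bar f_e,Z/\ell\}$. Integrating over $a$ and summing over $i$ gives
$$\frac Z2\le\sum_e\hat f_e\min\{\mu_e,\ell\}\le\sum_e\frac{b_e\mu_e^2}{32}+\sum_e\min\{8x_e\hat f_e^2,\ell\hat f_e\}.$$
By (9), the first sum on the right is at most $Z/8$. Each line with $x_e\bar f_e\le\ell/(64m)$ contributes at most $Z/(8m)$ to the second. Hence
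$$Z_\ell\le4\sum_{e:\ \ell<64mx_e\bar f_e}\min\{8x_e\bar f_e^2,\ell\bar f_e\}.\tag{10}$$

**Step 4: All scales.** Fix $e$ in (10). Its terms with $\ell\le8x_e\bar f_e$ sum to at most $16x_e\bar f_e^2$. There are at most $4+\log m$ other terms, each equal to $8x_e\bar f_e^2$. So
$$\sum_\ell Z_\ell\le32(6+\log m)W.$$
With (8), this proves the inequality. In the original network, the $N-1$ list satisfies $\bar f_g\le\beta\lambda_g$ for all $g$. Hence $M_e\le\beta\Gamma_e$, which gives the margin bound. ∎

### F. Proof of Lemma 6

The localization theorem [11] states that, for all positive susceptances, the matrix with entries $\Pi_{eg}=\sqrt{b_eb_g}\,|\chi_e^{\mathsf T}L^+\chi_g|$ has spectral norm at most $C_2\log n$, where $C_2$ is absolute. For $F\in\mathcal F$,
$$\sum_{g\in F}\bar f_g|\nabla_g\phi_e|=\int\bar f\big(F\cap\partial\{\phi_e>a\}\big)\,da\le\beta\sum_{g\in\mathcal E}\bar f_g|\nabla_g\phi_e|.$$
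Since $H_{eg}=b_e\nabla_g\phi_e$, this gives $\sqrt{x_e}M_e\le\beta\sum_g\Pi_{eg}\sqrt{x_g}\bar f_g$. Take Euclidean norms. ∎

### G. Proof of Proposition 1

By Thomson's principle, $\mathbf p^{\mathsf T}L^+\mathbf p$ and each $R_g$ are minima of linear functions of $\mathbf x$. So they are concave, and their partial derivatives are the squares of the corresponding DC flows.

Put $\delta=K\beta$. The vector with entries $k\bar f_gb_gR_g$ has $\|\cdot\|_{\mathbf x}$-norm at most $\delta\sqrt W$. This follows from the bound on $Q$ in Appendix D in case (a), and from Lemma 5 in case (b). By Cauchy–Schwarz, $k\sum_g\bar f_g^2R_g\le\delta W$.

Using the ED flow as a trial flow shows that $\mathbf p^{\mathsf T}L^+\mathbf p$ grows by at most $W-W_0$ from $\mathbf x^0$ to $\mathbf x$. Therefore
$$\Phi(\mathbf x)-\Phi(\mathbf x^0)\le\frac\delta\varepsilon W-\varepsilon(W-W_0)=\frac\delta\varepsilon\Big(W_0-\frac{W-W_0}\eta\Big).$$
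This is negative outside the compact set $X_\eta$. So maximizers exist and lie in $X_\eta$.

At a maximizer, $\partial\Phi/\partial x_e\le0$. If $\mathbf f$ is the flow of $(1-\varepsilon)\mathbf p$, then Cauchy–Schwarz gives
$$\bar f_e^2\ge\frac{f_e^2}{1-\varepsilon}+\frac k\varepsilon\sum_g\bar f_g^2H_{eg}^2\ge\frac{f_e^2}{1-\varepsilon}+\frac{M_e^2}\varepsilon\ge(|f_e|+M_e)^2.$$
Lemma 2 completes the proof. ∎

### H. Proof of Theorem 2

The diamond $D_0$ is one link between two poles. The diamond $D_j$ consists of two parallel branches, each made of two copies of $D_{j-1}$ in series. It has $4^j$ links, and with unit link capacities the maximum flow between its poles is $2^j$. For $1\le j\le h$, the graph $D_h$ contains $4^{h-j}$ copies $A$ of $D_j$ from this recursion. We write $j(A)=j$ and call the two middle vertices of such a copy $u_A$ and $v_A$.

**Part (a).** Subdivide each link of $D_h$ by a new bus $z$. Make each half of the link a bundle of $\Lambda$ parallel lines with limit $1/\Lambda$. For each copy $A$, join $u_A$ to $v_A$ by a *chord* of $\nu$ parallel lines with limit $\kappa_A$, where
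$$\kappa_A=2^{j(A)}/\Lambda,\qquad\nu=1+\big\lceil2\Lambda\sqrt{(1+\eta)/h}\,\big\rceil.$$
Then $n=2+\frac23(4^h-1)+4^h\le2\cdot4^h$. Routing through the two poles of $A$ shows that $\lambda_{u_Av_A}\ge2^{j(A)}$. Hence $\beta\le1/\Lambda$. Note also that $\sum_A\kappa_A^2=h4^h/\Lambda^2$.

*Reactances and demands.* Assign the angle $\sigma>0$ to each $u_A$, the angle $0$ to the other vertices of $D_h$, and the angle $1/2+\sigma$ to each $z$. Orient all lines downhill, and choose $\mathbf x^0$ so that these angles saturate every line. Each subdivided link then has reactance at least 1. For small $\sigma$, $W(\mathbf x^0)\le2\cdot4^h$. Let $\mathbf p$ be the resulting injection, and put $d_v=\max\{-p_v,0\}$ and $\bar q_v=|p_v|$.

*Costs.* On $D_h$, let $\psi_A$ equal $1$ at $u_A$, $-1$ at $v_A$, and $0$ at the poles of $A$ and outside $A$. Within each of the four subcopies, interpolate linearly in the distance from a pole. Then:

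- $|\nabla\psi_A|=2^{1-j(A)}$ on the links of $A$.
- $\psi_A$ takes equal values at the two ends of every other chord.
- The link gradients of different $\psi_A$ are orthogonal. Indeed, orient the links of $D_h$ from pole to pole. If $A'$ lies strictly inside $A$, then on $A'$ the gradient of $\psi_A$ is constant and that of $\psi_{A'}$ sums to zero.

Put $\vartheta=h^{-1/2}\sum_A2^{j(A)-1}\psi_A$. Orthogonality gives $\sum_{\rm links}(\nabla\vartheta)^2=4^h$, so $\sum_{\rm links}|\nabla\vartheta|\le4^h$. Across the chord of $A$, $\vartheta$ drops by $\Lambda\kappa_A/\sqrt h$. Give each $z$ the larger of the values at its two neighbors, so that $\nabla_e\vartheta\ge0$ on every line. Set $\alpha_v=\text{const}-\vartheta(v)>0$.

A dispatch with flow $\mathbf f$ saves $\sum_ef_e\nabla_e\vartheta$ relative to $c_{\sf loc}$. The saturated flow is therefore optimal for ED, and
$$c_{\sf loc}-c^\star_{\sf ed}\le4^h\big(1+\nu\sqrt h/\Lambda\big)\le5\sqrt{1+\eta}\;4^h.\tag{11}$$

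*Secure dispatches.* Fix $\mathbf x\in X_\eta$ and a dispatch that is secure under it. Mark one line of each chord, and let $B_A$ be the total susceptance of the other $\nu-1$ lines.

If $B_A<1$, then by Cauchy–Schwarz the chord contributes more than $(\nu-1)^2\kappa_A^2$ to $W(\mathbf x)$. Since $W(\mathbf x)\le2(1+\eta)4^h$, the choice of $\nu$ gives
$$\sum_{A:\,B_A\ge1}\kappa_A^2\ge\frac{h4^h}{2\Lambda^2}.$$

Without the chord of $A$, the effective susceptance between $u_A$ and $v_A$ is at most 1. This follows from Dirichlet's principle with the test function $\psi_A/2$, because tuning only raises reactances. Hence, if $B_A\ge1$ and the marked line fails, at least half of its flow moves to the other lines of the chord. These can carry at most $(\nu-1)\kappa_A$. So the chord carries at most $(\nu-\frac12)\kappa_A$ before the outage. It follows that
$$c^\star_{\sf sc}-c^\star_{\sf ed}\ge\frac\Lambda{2\sqrt h}\cdot\frac{h4^h}{2\Lambda^2}=\frac{\sqrt h\,4^h}{4\Lambda}.$$
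Dividing by (11) proves (a).

**Part (b).** Make each link of $D_h$ a bundle of $\Lambda$ lines with limit $1/\Lambda$. Let $\mathcal F$ consist of all sets with at most one line from each link, so that $\beta=1/\Lambda$. Place a cheap generator at one pole, and an expensive generator and demand $2^h$ at the other. Give both generators capacity $2^h$. With equal initial reactances, ED transfers $2^h$. It suffices to show that, for all reactances, a secure transfer is at most $I_h$, where $I_j=(2-\beta/4)^j$.

Fix the reactances and a secure transfer. We prove the following claim by induction on $j$. *Let $A$ be a copy of $D_j$, and let $F\in\mathcal F$ avoid $A$. Suppose that in $\mathcal G-F$ the effective susceptance $B'$ of the rest of the network between the poles of $A$ is at most the effective susceptance $B$ of $A$. Then the flow through $A$ in $\mathcal G-F$ has magnitude at most $I_j$.*

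For $j=0$, this is the limit of one link. For $j\ge1$, consider either branch of $A$. Of its two subcopies, the one with larger susceptance satisfies the hypothesis, because every outside route between its poles passes through the other. So a branch carries at most $I_{j-1}$ under every contingency that avoids it.

Let the branches have susceptances $B_1\le B_2$. Then $B_2\ge(B+B')/4$. Add to $F$ the line of largest susceptance in each link of branch 2. The resulting set is in $\mathcal F$, and $B_2$ falls by at least $\beta B_2$.

By Norton's theorem, the angle across $A$ is a fixed current divided by $B+B'$. It therefore grows by a factor of at least $1/(1-\beta/4)$. Branch 1 still carries at most $I_{j-1}$, so under $F$ it carried at most $(1-\beta/4)I_{j-1}$. Adding the flow of branch 2 proves the claim.

Taking $A=D_h$ and $F=\emptyset$, for which $B'=0$, proves (b). ∎
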